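# A Short Proof of the Error Bound for Count Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Count flow matching (count-FM) generates vectors of counts by simulating learned birth and death rates. Its main guarantee, due to Wei and Pearson, bounds the total variation error by a truncation term, the square root of the excess training loss, and a first-order discretization term. The existing proof passes through three auxiliary Markov processes and a relative-entropy formula on path space. We give a self-contained proof that uses one explicit test function. If the sampler gives an event too little probability, then guiding the learned rates with this function lowers the training loss, and the loss cannot fall below its minimum. The argument needs only elementary calculus and probability. It keeps the original constants and removes the term involving the Lipschitz constant in the state.

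## 1 Introduction

Generative models for discrete data are often trained on the rates of a continuous-time jump process and then run for finitely many steps. A guarantee for such a model must connect the training loss to the law of the discretized output. Wei and Pearson (2026, Appendix A.4) give such a guarantee for count-FM on the unbounded space $\mathbb N_0^d$. Their proof introduces the exact marginal process, the learned process and a frozen-rate process. It compares the first two by a path-space Kullback–Leibler (KL) formula, data processing and Pinsker's inequality. It then reaches the sampler through two one-step comparisons and a contraction argument. Wei (2026) reuses the truncation and estimation bounds for count flow maps.

For finite state spaces, related analyses use Girsanov's theorem (Ren et al., 2025; Wan et al., 2026) or a differential inequality for the KL divergence (Liang et al., 2025). A KL bound cannot be applied directly to the count-FM output, because that divergence can be infinite (Section 3.2). Another approach tests the error against a solution of the backward equation, as in the analysis of tau-leaping (Karlsson and Tempone, 2010) and of diffusion models (Mimikos-Stamatopoulos et al., 2024; Kan et al., 2026). The work of Kan et al. is closest to ours in method. For the entropy loss, however, their bound has a prefactor that grows with the expected number of jumps, and it requires pointwise accuracy of the score.

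We instead test against the *logarithm* of an explicit *supersolution* of the backward equation. The logarithm produces the training loss exactly, and the slack in a supersolution absorbs the discretization error. The ingredients are known:

- The logarithmic transform goes back to Donsker and Varadhan (1975) and Fleming (1978).
- The test function comes from uniformization (Jensen, 1953), whose truncations are standard lower approximations (Andreychenko et al., 2010).
- Alvarez-Melis et al. (2022) showed that a test which distinguishes a model from the data can be used to lower its log-loss.
- Our last step is the calculation behind the lemma of Hoeffding (1963), used as in a standard proof of Pinsker's inequality.

We prove each of these facts in the form needed, so the proof relies on no cited result. The paper contributes the following:

- A complete proof of the count-FM bound that compares the bridge directly with the sampler, with no auxiliary process or path measure.
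- A smaller discretization constant, $A^2+L_t$ in place of $A^2+L_t+AL_x$, valid on any time grid.

## 2 Method

We recall the model, state the bound, and explain the idea of the proof. Appendix A contains the full proof.

A *move* is a vector $z\in\{\pm e_1,\dots,\pm e_d\}$. We write $v_z(x,t)\ge0$ for the learned rate of move $z$ at state $x\in\mathbb N_0^d$ and time $t$. In the notation of Wei and Pearson, $v_{e_i}=\lambda_{\theta,i}$ and $v_{-e_i}=\mu_{\theta,i}$. Moves that leave $\mathbb N_0^d$ have rate zero and are omitted from all sums. Put

$$
Q_tf(x)=\sum_z v_z(x,t)\,[f(x+z)-f(x)].
$$

Time runs up to $\tau=1-\varepsilon$, where $0<\varepsilon<1$. The total variation distance is $D_{\rm TV}(p,q)=\sup_S[p(S)-q(S)]$.

### 2.1 Count bridge and training loss

Let $(X_0,X_1)$ be any coupling of a source $p_0$ and a target $p_1$, and let $M=\mathbb E\|X_1-X_0\|_1$. Write $X_1-X_0$ as a sum of $\|X_1-X_0\|_1$ moves. The bridge state $X_t$ is obtained from $X_0$ by performing each of these moves independently with probability $t$. This is the signed binomial bridge of count-FM, and we denote the law of $X_t$ by $p_t$.

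Call a move *pending* if it has not been performed. The conditional target rate for $z$ is the number of pending copies of $z$ divided by $1-t$:

$$
U_{t,z}=\frac{\bigl(z\cdot(X_1-X_t)\bigr)_+}{1-t}.
$$

With $\ell(a,b)=b-a\log b$ and $0\log0=0$, the population training loss of a family of rates $w$ is

$$
\mathcal L(w)=\frac1\tau\int_0^\tau\mathbb E\sum_z\ell\bigl(U_{t,z},w_z(X_t,t)\bigr)\,dt .
$$

The marginal rates are $u_z(x,t)=\mathbb E[U_{t,z}\mid X_t=x]$, and $\mathcal L^*=\mathcal L(u)$.

### 2.2 Sample generation and its error

Fix a grid $0=t_0<\dots<t_K=\tau$ with steps $\Delta_k=t_{k+1}-t_k$. The sampler starts from $p_0$. In step $k$ it evaluates the rates at its current state and at time $t_k$, and sets $r_i=v_{e_i}+v_{-e_i}$. The coordinates are then updated independently. Coordinate $i$ stays fixed with probability $e^{-r_i\Delta_k}$, and otherwise makes one move $z=\pm e_i$, chosen with probability $v_z/r_i$. Let $\widehat P_k$ be the transition matrix of this step, and let $\widehat p=p_0\widehat P_0\cdots\widehat P_{K-1}$ be the output law.

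**Theorem.** *Suppose that, for all $x\in\mathbb N_0^d$ and $t,t'\in[0,\tau]$,*

$$
\sum_z v_z(x,t)\le A,\qquad \sum_z|v_z(x,t)-v_z(x,t')|\le L_t|t-t'|,
$$

*where $A$ and $L_t$ are constants. Then*

$$
D_{\rm TV}(p_1,\widehat p)\le
\underbrace{\varepsilon M}_{\text{truncation}}
+\underbrace{\sqrt{\frac\tau2\bigl[\mathcal L(v)-\mathcal L^*\bigr]}}_{\text{estimation}}
+\underbrace{\frac{A^2+L_t}{2}\sum_{k=0}^{K-1}\Delta_k^2}_{\text{discretization}}. \tag{1}
$$

On the uniform grid the last term equals $\frac{\tau^2}{2K}(A^2+L_t)$. The overall bound of Wei and Pearson (2026, Appendix A.4.4) has the same first two terms. Its last term is $\frac{\tau^2}{2K}(A^2+L_t+AL_x)$, where $L_x\ge0$ is a Lipschitz constant of the rates in the state. Hence (1) implies their bound.

From now on, $\mathcal E=\tau[\mathcal L(v)-\mathcal L^*]$, and $D$ denotes the last term of (1).

### 2.3 Guided rates

A positive function $h_t(x)$ defines guided rates

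$$
v^h_z(x,t)=v_z(x,t)\,\frac{h_t(x+z)}{h_t(x)}.
$$

This is the form of Doob's $h$-transform and of predictor guidance for jump processes (Nisonoff et al., 2025). We use these rates only as a competitor in the loss, and they need not belong to the model class.

If $\partial_th_t+Q_th_t\le0$, then guidance lowers $\tau\mathcal L$ by at least the increase of $\mathbb E\log h_t(X_t)$ along the bridge. That increase is therefore at most $\mathcal E$. Given an event $S$, we write down such an $h$ for which $\log h_\tau$ is a multiple of $\mathbf 1_S$ and the mean of $h_0$ is controlled by $\widehat p(S)+D$. Comparing the two ends gives the theorem.

## 3 Applications

The following consequences are not used in the proof of the theorem.

### 3.1 Separate error bounds

Wei and Pearson also bound the estimation and discretization errors separately. These bounds involve the marginals $p_t^\theta$ of the continuous-time process with rates $v$, started from $p_0$. Under the hypotheses of the theorem, both follow from the same test function.

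Take $f_t$ and $\delta$ from Appendix A.2.3. The forward equation for bounded rates and (6) give

$$
\frac d{dt}\,\mathbb E_{p_t^\theta}f_t=\mathbb E_{p_t^\theta}[\partial_tf_t+Q_tf_t]\le\delta(t).
$$

Integrating and using (7), we obtain $D_{\rm TV}(p_\tau^\theta,\widehat p)\le D$. Together with (8), this gives $D_{\rm TV}(p_\tau,p_\tau^\theta)\le\sqrt{\mathcal E/2}+2D$. The left side does not depend on the grid, so refining the grid yields $D_{\rm TV}(p_\tau,p_\tau^\theta)\le\sqrt{\mathcal E/2}$.

### 3.2 Generation of a Poisson count

Let $d=1$, $X_0=0$ and $X_1\sim\mathrm{Poisson}(A)$. By Poisson thinning, $p_t=\mathrm{Poisson}(At)$, the marginal birth rate is $A$, and the marginal death rate is zero. Take $v=u$, so that $\mathcal E=L_t=0$. On the uniform grid, $\widehat p=\mathrm{Binomial}(K,1-e^{-A\tau/K})$. Thus $\mathrm{KL}(p_\tau\|\widehat p)=\infty$ for every $K$, while

$$
D\ \ge\ D_{\rm TV}(p_\tau,\widehat p)\ \ge\ \widehat p(1)-p_\tau(1)
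=e^{-A\tau}\bigl[K(e^{A\tau/K}-1)-A\tau\bigr]\ \ge\ e^{-A\tau}D .
$$

Letting $A\to0$ shows that the coefficient of $A^2$ in (8) cannot be reduced.

## 4 Discussion

We derived the count-FM error bound from the fact that guidance cannot push the loss below its minimum. The marginal rates enter only as the minimizer of that loss. We therefore never need to know that they generate a process with marginals $p_t$, or that any two path laws are absolutely continuous.

Two limitations remain. First, like the original bound, (1) assumes bounded learned rates and takes the population excess loss as given. Second, the uniform constant $A^2$ can be pessimistic in high dimension. Wei and Pearson pass through an intermediate estimate with $\sum_i r_i^2+AL_x$ in its place, which can be smaller when the coordinates interact weakly. They relax that estimate to obtain their overall bound, and we neither use nor reprove it.

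In short, one explicit test function gives the full overall bound, with a smaller discretization term.

## A Derivations

This appendix proves (1). We differentiate along the bridge, treat the three sources of error in turn, and then combine them.

The bound is trivial if $M=\infty$, so assume $M<\infty$. Each move is pending with probability $1-t$, so $\mathbb E\sum_zU_{t,z}=M$. Then $v_z\le A$ gives $\mathcal L(v)>-\infty$, and $-u\log u\le1$ gives $\mathcal L^*<\infty$. If either loss is infinite, then $\mathcal E=+\infty$ and there is nothing to prove. We therefore assume that both are finite. In particular, $U_{t,z}=0$ almost everywhere on the set where $v_z(X_t,t)=0$.

### A.1 Differentiation along the bridge

Call $g_t(x)$ a *test function* if it is bounded, continuous in $t$, and continuously differentiable in $t$ on each grid interval, with uniformly bounded derivative. Every test function satisfies

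$$
\mathbb Eg_\tau(X_\tau)-\mathbb Eg_0(X_0)
=\int_0^\tau\mathbb E\Bigl[\partial_tg_t(X_t)+\sum_zU_{t,z}\bigl(g_t(X_t+z)-g_t(X_t)\bigr)\Bigr]dt. \tag{2}
$$

The proof is the usual one for the formula of Russo (1981). Fix the endpoints and a function $g$ of the state. Perform the $j$th move $z_j$ with its own probability $\alpha_j<1$, and let $X$ be the resulting state. Then $\mathbb Eg(X)$ is affine in $\alpha_j$, with slope

$$
\mathbb E\bigl[g(X+z_j)-g(X)\mid j\text{ pending}\bigr]
=\mathbb E\Bigl[\frac{\mathbf 1\{j\text{ pending}\}}{1-\alpha_j}\bigl(g(X+z_j)-g(X)\bigr)\Bigr].
$$

Set every $\alpha_j=t$ and sum over the finitely many $j$. The chain rule gives (2) for fixed endpoints. Since $\mathbb E\sum_zU_{t,z}=M<\infty$, Fubini's theorem lets us average over the endpoints.

### A.2 Error analysis

Fix an event $S\subseteq\mathbb N_0^d$.

#### A.2.1 Endpoint truncation error

This step uses the same coupling as Wei and Pearson. We have $X_\tau=X_1$ unless some move is pending at time $\tau$, and the expected number of pending moves is $\varepsilon M$. Hence

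$$
p_1(S)\le p_\tau(S)+\varepsilon M. \tag{3}
$$

#### A.2.2 Rate estimation error

Let $h\ge1$ be a test function with $\partial_th_t+Q_th_t\le0$, and put $\rho_z=h_t(x+z)/h_t(x)$. Dividing the inequality by $h_t(x)$ gives $\partial_t\log h_t\le\sum_zv_z(1-\rho_z)$. For $g=\log h$, the integrand in (2) is therefore at most

$$
\sum_z\bigl[v_z-\rho_zv_z+U_{t,z}\log\rho_z\bigr]
=\sum_z\bigl[\ell(U_{t,z},v_z)-\ell(U_{t,z},v^h_z)\bigr],
$$

evaluated at $(X_t,t)$, where $v_z^h=\rho_zv_z$. The left side is integrable because $\log\rho_z$ is bounded, and its integral is $\tau[\mathcal L(v)-\mathcal L(v^h)]$.

As in generator matching (Holderrieth et al., 2025), conditioning on $X_t$ replaces $U_{t,z}$ by $u_z$ in the loss, since $\ell$ is affine in its first argument. The function $b\mapsto\ell(u_z,b)$ is minimized at $b=u_z$, so $\mathcal L(v^h)\ge\mathcal L^*$. Thus

$$
\mathbb E\log h_\tau(X_\tau)-\mathbb E\log h_0(X_0)\le\mathcal E. \tag{4}
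$$

#### A.2.3 Discretization error

The matrix $B_k=Q_{t_k}+AI$ has nonnegative entries and row sums $A$. Starting from $f_\tau=\mathbf 1_S$, define $f$ backward in time by

$$
f_t=e^{-A\sigma}(I+\sigma B_k)f_{t_{k+1}},\qquad \sigma=t_{k+1}-t,\quad t\in[t_k,t_{k+1}]. \tag{5}
$$

Since $e^{-A\sigma}(1+A\sigma)\le1$, we have $0\le f_t\le1$. Differentiating gives $\partial_tf_t=Af_t-e^{-A\sigma}B_kf_{t_{k+1}}$. So $f$ is a test function, and

$$
\partial_tf_t+Q_{t_k}f_t=\sigma e^{-A\sigma}B_k^2f_{t_{k+1}}\le A^2\sigma .
$$

Because $|f_t(x+z)-f_t(x)|\le1$, replacing $Q_{t_k}$ by $Q_t$ adds at most $L_t(t-t_k)$. Hence, inside each grid interval,

$$
\partial_tf_t+Q_tf_t\le\delta(t):=A^2(t_{k+1}-t)+L_t(t-t_k),
\qquad\text{and}\qquad \int_0^\tau\delta(t)\,dt=D. \tag{6}
$$

We next compare $f_0$ with the sampler. Let $a=\sum_zv_z(x,t_k)\le A$. For $z=\pm e_i$ with $v_z(x,t_k)>0$, the inequality $e^y\ge1+y$ gives

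$$
\begin{aligned}
\widehat P_k(x,x)&=e^{-a\Delta_k}\ \ge\ e^{-A\Delta_k}\bigl(1+(A-a)\Delta_k\bigr),\\
\widehat P_k(x,x+z)&=e^{-a\Delta_k}\,\frac{e^{r_i\Delta_k}-1}{r_i}\,v_z\ \ge\ e^{-A\Delta_k}\Delta_kv_z .
\end{aligned}
$$

The right sides are all the nonzero entries in row $x$ of $e^{-A\Delta_k}(I+\Delta_kB_k)$. Therefore $f_{t_k}\le\widehat P_kf_{t_{k+1}}$ by (5), and iterating gives

$$
\mathbb Ef_0(X_0)\le\widehat p(S). \tag{7}
$$

#### A.2.4 Overall error bound

For $s>0$, take

$$
h_t=1+(e^s-1)\Bigl(f_t+\int_t^\tau\delta(t')\,dt'\Bigr).
$$

This is a test function with $h\ge1$, and (6) gives $\partial_th_t+Q_th_t\le0$. At the final time, $\log h_\tau=s\mathbf 1_S$. At the initial time, (7) gives $\mathbb Eh_0(X_0)\le1+(e^s-1)q$, where $q=\widehat p(S)+D$. By (4) and the concavity of the logarithm,

$$
s\,p_\tau(S)\le\mathcal E+\psi(s),\qquad\psi(s):=\log\bigl(1+(e^s-1)q\bigr).
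$$

For every $q\ge0$ we have $\psi(0)=0$, $\psi'(0)=q$ and $\psi''=\psi'(1-\psi')\le\frac14$ on $[0,\infty)$. Hence $\psi(s)\le qs+s^2/8$, and

$$
p_\tau(S)\le q+\inf_{s>0}\Bigl(\frac{\mathcal E}s+\frac s8\Bigr)=\widehat p(S)+D+\sqrt{\mathcal E/2}. \tag{8}
$$

Combining (8) with (3) and taking the supremum over $S$ gives

$$
D_{\rm TV}(p_1,\widehat p)\le\varepsilon M+\sqrt{\mathcal E/2}+D,
$$

which is (1). ∎
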